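# Saturating dendrites are optimal linear trackers when conductance encodes cue reliability

Claude

*Autonomous unpublished manuscript*

## Abstract

Conductance-based dendrites can infer a fixed stimulus by weighting cues according to their reliability. If the stimulus drifts, reliability must also set the rate at which old evidence is forgotten. We determine how well this can be done for a scalar Gauss–Markov stimulus observed in white noise, with synaptic conductances proportional to reliability. We prove that every linear circuit with $N$ variables and dynamics affine in reliability, whether active or passive, is equalled or beaten by a soma with at most $N$ fast, passive dendrites. The comparison holds in steady state, at all reliabilities at once. For a diffusing stimulus we obtain the exact smallest worst-case error in terms of a Zolotarev number. Over a $10^4$-fold range of reliabilities, the best point neuron exceeds the Bayesian error by 405%, and two dendrites reduce this to 1.1%. For the same stimulus, every passive morphology needs of order $\ln R\,\ln(1/\varepsilon)$ synaptic sites to reach a small excess error $\varepsilon$ over a large range $R$. We also quantify two costs that further dendrites cannot remove: segregating modalities on fast branches, and abrupt increases of reliability.

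## Introduction

Anyone who follows a changing quantity must decide how quickly to forget. An analyst who averages last year's polls suppresses sampling noise but misses a recent swing. One who reads only today's poll has the opposite problem. Larger polls justify a shorter window, but only in proportion to the square root of their size.

A neuron that represents a moving object faces the same choice. Jordan, Sacramento, Wybo, Petrovici and Senn [1] showed that a conductance-based neuron computes a Gaussian posterior when dendritic reversal potentials carry cues and dendritic conductances carry reliabilities (see [2] for a recent review). They also noted that reliable input shortens the membrane time constant. Their theory treats a fixed stimulus, so it leaves open whether the time constant shortens by the right amount. At the infinite dendro-somatic coupling used in their simulations, the forgetting rate grows linearly with reliability. The Bayesian filter [3] requires a square root.

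Bayesian tracking has been attributed to recurrent networks [4], dynamic synapses [5], nonlinear dendrites [6], and a biochemical network that computes the square root by dimerization [7]. These studies construct mechanisms. We know of no earlier lower bound on the size of a conductance-based circuit that tracks well over a range of reliabilities.

Here we prove such a bound for a broad class of linear circuits, and show that the neuron of [1] attains it exactly at *finite* coupling. Dendritic saturation, which distorts the sum of reliabilities in static inference, supplies the compression that tracking needs.

## Results

### Tracking a stimulus with uncertain cues

Let the stimulus $x$ and the cues $y_1,\dots,y_M$ obey

$$\dot x=-\gamma x+\xi_0,\qquad y_m=x+\rho_m^{-1/2}\xi_m ,$$

with independent unit white noises $\xi_m$ and $\gamma\ge0$. We call the stimulus *diffusing* if $\gamma=0$. The reliabilities $\rho_m$ are constant in time, except in Theorem 5. The pooled cue $y=\sum_m\rho_my_m/\rho$ has reliability $\rho=\sum_m\rho_m$. In steady state, the posterior mean $\hat x$ and variance $P$ satisfy [3]

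$$\dot{\hat x}=-k\hat x+(k-\gamma)y,\qquad P=\frac1{k+\gamma},\qquad k=\sqrt{\gamma^2+\rho}. \tag{1}$$

An estimator with steady-state mean squared error $J$ has *excess error* $\varepsilon(\rho)=J/P-1$.

Consider the neuron of [1] with unit somatic capacitance, somatic leak $\gamma$, and fast dendrites without leak. Dendrite $i$ has coupling conductance $\kappa_i$, and modality $m$ opens on it a conductance $w_i\rho_m$ with effective reversal potential $y_m$. We also allow a somatic weight $w_0\ge0$. Without background noise, the somatic potential follows

$$\dot u=-\bar g\,u+(\bar g-\gamma)\,y,\qquad \bar g(\rho)=\gamma+w_0\rho+\sum_i\frac{\kappa_iw_i\rho}{\kappa_i+w_i\rho}. \tag{2}$$

We call this a *star neuron*. It is Bayes-optimal wherever $\bar g=k$. A point neuron has only the first two terms of $\bar g$. Dendrites that saturate one after another bend this straight line towards the square root.

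### Star neurons dominate linear circuits

A different circuit might do better by using slow dendrites, branching, synaptic filters or linear feedback. To cover these possibilities, we define a *linear circuit* by

$$C\dot v=-(L+\rho W)\,v+b(\rho)\,y,\qquad u=c(\rho)^\top v. \tag{3}$$

Here $C,L,W$ are arbitrary real $N\times N$ matrices and $D=\operatorname{rank}W\ge1$. We assume neither symmetry nor signs, and $C$ may be singular. The vectors $b$ and $c$ may depend on $\rho$ in any way. The substantive restriction is that the conductance matrix is affine in $\rho$, as when conductances are linear in presynaptic rates and rates are proportional to reliability. We set $\varepsilon(\rho)=\infty$ where the circuit is not asymptotically stable.

Let $\mathbf 1$ be the vector of ones. We call the circuit *matched* if

$$b=\rho W\mathbf 1,\qquad c^\top\mathbf 1=1,\qquad L\mathbf 1=\gamma C\mathbf 1 .$$

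Any passive compartmental neuron with uniform membrane time constant $1/\gamma$ is matched, and so is every star neuron. The *order* of a circuit is $n=N+D-1$ if it is matched, and $n=N+D$ otherwise. A star neuron of order $n$ has $\lfloor n/2\rfloor$ dendrites, and it has $w_0>0$ exactly when $n$ is odd.

For $a\in(0,\infty)^n$, define

$$\eta=\frac{k-\gamma}{k+\gamma},\qquad r_a(k)=\prod_{j=1}^n\frac{k-a_j}{k+a_j},\qquad \varepsilon_a(\rho)=\frac{\eta(1+\eta)\,r_a^2}{1-\eta^2r_a^2}. \tag{4}$$

**Theorem 1.** *Let $\gamma\ge0$.*

*(a) For every linear circuit (3) of order $n$ there is one $a\in(0,\infty)^n$ such that $\varepsilon(\rho)\ge\varepsilon_a(\rho)$ for all $\rho>0$.*

*(b) For every $a\in(0,\infty)^n$ there is a star neuron of order $n$, with positive dendritic weights and couplings, such that $\varepsilon(\rho)=\varepsilon_a(\rho)$ for all $\rho>0$.*

Thus $N$ fast passive dendrites do at least as well as any linear circuit with $N$ variables. A matched circuit can be replaced by a star with no more compartments than it has. Since the comparison holds at every $\rho$, it holds for worst-case error and for average error under any distribution of reliabilities.

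Intuitively, a circuit can only imitate the Bayesian filter if its relaxation modes nearly span $e^{-kt}$. We show that the defect is controlled, for all reliabilities together, by one polynomial in $k$ with at most $n$ free roots. A star neuron can place these roots anywhere on the relevant half-axis (see Methods).

### The exact value of a dendrite

Let $\rho$ range over $[\rho_-,\rho_+]$, with $R=\rho_+/\rho_->1$. Let $I=[k_-,k_+]$ be the corresponding range of $k$, and let $\varepsilon_{\max}$ be the supremum of $\varepsilon$ over this range. We write $Z_n$ for the Zolotarev number of $I$ and $-I$, a classical quantity known in closed form (see Methods). For $\gamma=0$ it satisfies $Z_n\le4\exp(-2\pi^2n/\ln(16R))$.

**Theorem 2.** *For a diffusing stimulus, the minimum over all linear circuits of order $n$ is*

$$\min\varepsilon_{\max}=\frac{2Z_n}{1-Z_n}, \tag{5}$$

*and a star neuron attains it. Every circuit of order $n$ also obeys*

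$$\int_0^\infty\ln\Big(1+\frac2{\varepsilon(\rho)}\Big)\frac{d\rho}\rho\le2\pi^2n, \tag{6}$$

*with equality for the neurons of Theorem 1(b).*

*For $\gamma>0$, the infimum of $\varepsilon_{\max}$ lies between $\frac{k_--\gamma}{k_-+\gamma}Z_n$ and $2Z_n/(1-Z_n)$.*

Equation (6) is a budget. Each dendrite adds $4\pi^2$ to the attainable area under the curve of log-accuracy against log-reliability. Evaluating (5) gives the following worst-case excess errors.

| Range $R$ | Point neuron ($n=1$) | 1 dendrite ($n=2$) | 2 dendrites ($n=4$) | 3 dendrites ($n=6$) |
|---|---|---|---|---|
| $10^2$ | 0.74 | 0.039 | $1.8\cdot10^{-4}$ | $8.4\cdot10^{-7}$ |
| $10^4$ | 4.05 | 0.35 | 0.011 | $4.1\cdot10^{-4}$ |

In general, a star with $D$ dendrites reaches $\varepsilon_{\max}\le\varepsilon$ for a diffusing stimulus as soon as

$$D\ge\frac{\ln(16R)\,\ln(4+8/\varepsilon)}{4\pi^2}. \tag{7}$$

For $\gamma=0$, the optimal neuron also retains the uncertainty code of [1]. Throughout the range, its conductance $\bar g$ is within a factor $(1+\sqrt{Z_n})/(1-\sqrt{Z_n})$ of the posterior precision $1/P=k$.

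### A limit for arbitrary passive morphologies

The order counts every compartment, including those without synapses. We next make such compartments free.

A *passive neuron with $D$ synaptic sites* is a circuit (3) of the following form. The matrix $L$ is the Laplacian of a connected graph with positive edge conductances, plus a nonnegative diagonal leak. The matrices $C\ne0$ and $W$ are diagonal and nonnegative, and $W$ has $D$ nonzero entries. The input is $b=\rho W\mathbf 1$, and $u$ is the potential of one fixed compartment.

**Theorem 3.** *For a diffusing stimulus, every passive neuron with $D$ synaptic sites and any number of compartments satisfies*

$$\varepsilon_{\max}\ge2R^{-1/4}Z_{2D}. \tag{8}$$

*If $\varepsilon_{\max}<2$, it also satisfies*

$$D\ge\frac{(\ln R-2\pi)\,\ln(2/\varepsilon_{\max})}{8\pi^2}-\frac14. \tag{9}$$

By (8), no morphology improves the exponential rate at which the error falls with $D$ on a fixed range. At $R=10^4$, no passive neuron with $D$ sites is as good as the best star with $D+1$ dendrites. By (7) and (9), the star uses at most $2+o(1)$ times the fewest possible sites as $R\to\infty$ and $\varepsilon\to0$.

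### Segregating modalities has a fixed cost

In (2), every dendrite receives every modality. In the simulations of [1], each modality has its own dendrite. Now give each modality its own fast subtree, of any complexity. For a diffusing stimulus and no leak, this gives

$$\dot u=\sum_{m=1}^Mg_m(\rho_m)\,(y_m-u). \tag{10}$$

**Theorem 4.** *Let $\gamma=0$. For any nonnegative functions $g_m$ in (10), the supremum of $J/P$ over all positive $\rho_1,\dots,\rho_M$ is at least $\sqrt M$. Equality holds for $g_m=\sqrt{\rho_m/M}$.*

Segregated branches compress the reliabilities before adding them, whereas the Bayesian filter adds them first.

### Abrupt increases of reliability cause a transient error

Finally, let the reliability jump from $\rho_-$ to $\rho_+$ at time $0$, after an infinitely long period at $\rho_-$. Let $K_{\rm peak}=\sup_{t>0}J(t)/P(t)$, where $P(t)$ is the time-dependent posterior variance. Let $K_\infty$ be the steady-state value of $J/P$ at $\rho_+$.

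**Theorem 5.** *Let $\gamma=0$. Consider any system $\dot v=\mathsf A(\rho)v+b(\rho)y$, $u=c(\rho)^\top v$, of any finite dimension, whose coefficients are arbitrary functions of the current reliability. Then*

$$K_\infty K_{\rm peak}\ge\sqrt R/20 .$$

*For each $\lambda\in[1,R^{1/4}]$, a star with one dendrite achieves $K_\infty\le\lambda$ and $K_\infty K_{\rm peak}\le3\sqrt R$.*

Just after the jump, a Bayesian observer discards old evidence unusually fast, because that evidence was poor. A circuit whose coefficients reflect only the present reliability cannot treat this moment differently from later ones.

## Discussion

The neuron of Jordan et al. [1] was proposed for static inference. We have shown that, at finite coupling, it is also an optimal steady-state tracker among linear circuits of its order.

Several ingredients of our analysis are known. The square-root forgetting law and the cost of a mistuned first-order filter appear, for example, in [7]. The input conductance of a long cable grows as the square root of its membrane conductance [8]. Zolotarev's approximation of the square root has been used to design short finite-difference grids, which are equivalent to electrical ladders [9, 10]. That work is the closest mathematical precedent for our construction, whose positivity argument is Foster's reactance theorem [11]. Least-squares approximation with prescribed poles is classical [12], and (6) resembles Bode's sensitivity integral [13]. Passive dendritic interactions have also been used for function approximation [14] and population readout [15].

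Our main contribution is the converse. Approximation theory identifies the best conductance curve for a first-order filter. Theorems 1 and 3 limit circuits with many modes, all of which may move with reliability.

The results have a definite scope. Treating the cue as a reversal potential with white noise is a diffusion approximation, which neglects fluctuations of the total conductance and the finite voltage range. The lower bounds do not cover nonlinear voltage dependence, or presynaptic rates that already encode $\sqrt\rho$. They also do not cover synapses with multiplicative memory [5], which are natural candidates for escaping Theorem 5. We have not shown that a local plasticity rule finds the optimal parameters, and the factor of two between (7) and (9) remains open.

If neurons use this mechanism, three observations should follow.

(i) Time constants: when synaptic input dominates the leak, quadrupling the presynaptic rates should roughly halve the somatic time constant. Linear summation of conductances would divide it by four.

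(ii) Synaptic placement: modalities that report the same drifting variable should share saturating branches.

(iii) Stimulus onset: when a cue suddenly improves, conductance should rise before the error has fallen, so that the neuron is briefly overconfident.

In conclusion, when conductance encodes reliability, a few saturating branches can extend Bayesian cue integration to drifting stimuli, and no linear circuit of the same order does better in steady state.

## Methods

### Tracking error as a distance

Let $\chi(s,\rho)=\det(sC+L+\rho W)$, and let $F(s)=c^\top(sC+L+\rho W)^{-1}b$ be the transfer function of (3). Asymptotic stability means that $\chi(\cdot,\rho)$ has no zero with $\operatorname{Re}s\ge0$. We use the inner product

$$\langle f,g\rangle=\frac1{2\pi}\int_{-\infty}^\infty f(i\omega)\overline{g(i\omega)}\,d\omega .$$

Let $\mathcal H$ be the set of real rational functions that vanish at infinity and have all poles in $\operatorname{Re}s<0$. For $\sigma>0$, put $e_\sigma(s)=1/(s+\sigma)$. Cauchy's formula and the Cauchy–Schwarz inequality give, for $f\in\mathcal H$,

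$$\langle f,e_\sigma\rangle=f(\sigma),\qquad\langle f(-\,\cdot),e_\sigma\rangle=0,\qquad f(\sigma)^2\le\frac{\|f\|^2}{2\sigma}. \tag{11}$$

With $\Phi=(1-F)/(s+\gamma)$, the steady-state error is

$$J=\|\Phi\|^2+\|F\|^2/\rho .$$

For a stable circuit it is finite exactly when $F,\Phi\in\mathcal H$. For $\gamma=0$ this requires $F(0)=1$. Define

$$\psi=F-(k-\gamma)\Phi=\frac{(s+k)F-(k-\gamma)}{s+\gamma}. \tag{12}$$

The impulse responses $h$ of $F$ and $\phi$ of $\Phi$ satisfy $h=-\dot\phi-\gamma\phi$ and $\phi(0)=1$. Hence $\langle F,\Phi\rangle=\frac12-\gamma\|\Phi\|^2$. Expanding the square gives

$$\|\psi\|^2=\|F\|^2+\rho\|\Phi\|^2-(k-\gamma)=\rho(J-P)=(k-\gamma)\,\varepsilon. \tag{13}$$

### Lower bound for linear circuits

**Lemma 1.** *Suppose $J<\infty$. Let $d$ be a real polynomial with all zeros in $\operatorname{Re}s<0$, such that $dF$ and $d\psi$ are polynomials. Then $\beta=d(-k)/d(k)$ satisfies $|\beta|<1$ and*

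$$\varepsilon\ge\frac{2k}{k-\gamma}\,\frac{\beta^2}{1-\beta^2}. \tag{14}$$

*Proof.* We may assume $\beta\ne0$. Then $F$ is finite at $-k$, and (12) gives $\psi(-k)=1$.

The function $B(s)=d(-s)/d(s)$ has modulus one on the imaginary axis. Since $d\psi$ is a polynomial, $f(s)=B(s)\psi(-s)$ belongs to $\mathcal H$. It satisfies $\|f\|=\|\psi\|$ and $f(k)=\beta$. By (11), $\langle f,Be_k\rangle=\langle\psi(-\,\cdot),e_k\rangle=0$ and $\langle Be_k,e_k\rangle=\beta/(2k)$. Therefore

$$\langle f,(1-\beta B)e_k\rangle=\beta,\qquad\|(1-\beta B)e_k\|^2=\frac{1-\beta^2}{2k}.$$

Cauchy–Schwarz gives $\beta^2\le\|\psi\|^2(1-\beta^2)/(2k)$. Both claims follow, using (13). ∎

**Lemma 2.** *Let $Q\not\equiv0$ be a polynomial with at most $n$ nonzero roots, counted with multiplicity. There is $a\in(0,\infty)^n$ such that $|Q(-k)|\ge|r_a(k)|\,|Q(k)|$ for all $k>0$.*

*Proof.* Each nonzero root $z$ satisfies $|k+z|\ge\big|k-|z|\big|$ and $|k-z|\le k+|z|$. Take the moduli of these roots as the $a_j$. Roots at zero contribute equally to both sides. Fill any remaining entries of $a$ with arbitrary positive numbers, which can only decrease $|r_a|$. ∎

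*Proof of Theorem 1(a).* We may assume that $J$ is finite for some $\rho$, and we need consider only such $\rho$. Define

$$Q(z)=\det\big(zC+L+(z^2-\gamma^2)W\big).$$

This polynomial does not depend on $\rho$. Since $\rho=k^2-\gamma^2$, we have $\chi(\pm k,\rho)=Q(\pm k)$. In particular, stability gives $Q\not\equiv0$. Constant row operations reduce $W$ to $D$ nonzero rows. Then $D$ rows of the determinant have degree at most two and the others at most one, so $\deg Q\le N+D$.

For a general circuit, apply Lemma 1 with $d=(s+\gamma)\chi$ if $\gamma>0$. If $\gamma=0$, take $d=\chi$, which is allowed because $F(0)=1$. In both cases $|\beta|=\eta\,|Q(-k)/Q(k)|$. Lemma 2 gives $|\beta|\ge\eta|r_a|$ with $n=N+D$.

For a matched circuit, $(sC+L+\rho W)\mathbf 1=(s+\gamma)C\mathbf 1+b$. Thus $\Phi=c^\top(sC+L+\rho W)^{-1}C\mathbf 1$, and we may take $d=\chi$. Moreover, $(L-\gamma C)\mathbf 1=0$ gives $Q(-\gamma)=0$. Write $Q=(z+\gamma)Q_1$, with $\deg Q_1\le N+D-1$. Then $|\beta|=\eta\,|Q_1(-k)/Q_1(k)|\ge\eta|r_a|$ with $n=N+D-1$.

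In either case $a$ does not depend on $\rho$. The right side of (14) increases with $|\beta|$, and $2k/(k-\gamma)=(1+\eta)/\eta$. Hence $\varepsilon\ge\varepsilon_a$. ∎

### Construction of the optimal neuron

*Proof of Theorem 1(b).* Split the following polynomial into its even and odd parts:

$$A(z)=(z+\gamma)\prod_{j=1}^n(z+a_j)=A_{\rm e}(z^2)+zA_{\rm o}(z^2).$$

Set $\bar g=A_{\rm e}(k^2)/A_{\rm o}(k^2)$, a rational function of $\rho$. Then

$$\left|\frac{\bar g-k}{\bar g+k}\right|=\left|\frac{A(-k)}{A(k)}\right|=\eta|r_a|. \tag{15}$$

Since $A(-\gamma)=0$ and $A_{\rm o}(\gamma^2)>0$, we have $\bar g=\gamma$ at $\rho=0$.

We show that $\bar g$ has the form (2). For $\omega>0$, let

$$\vartheta(\omega)=\arg(\gamma+i\omega)+\sum_j\arctan(\omega/a_j)$$

be the argument of $A(i\omega)$. At $k^2=-\omega^2$ we have $\bar g=\omega\cot\vartheta(\omega)$. The function $\vartheta$ has positive derivative. It rises from $0$ (from $\pi/2$ if $\gamma=0$) to $(n+1)\pi/2$, so it crosses a multiple of $\pi$ at exactly $\lfloor n/2\rfloor$ points $\omega_i$. Because $\deg A_{\rm o}=\lfloor n/2\rfloor$, these give all the poles of $\bar g$. They are simple, lie at $\rho=-\theta_i$ with $\theta_i=\gamma^2+\omega_i^2$, and have residues $-2\omega_i^2/\vartheta'(\omega_i)$.

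The polynomial part of $\bar g$ is constant for even $n$. For odd $n$ it is affine, with slope $w_0=1/(\gamma+\sum_ja_j)$. Partial fractions and the value at $\rho=0$ now give (2), with

$$\kappa_i=\frac{2\omega_i^2}{\theta_i\,\vartheta'(\omega_i)}>0,\qquad w_i=\frac{\kappa_i}{\theta_i}>0 .$$

For this neuron, $F=(\bar g-\gamma)/(s+\bar g)$ and $\psi=(\bar g-k)/(s+\bar g)$. By (13),

$$\varepsilon=\frac{(\bar g-k)^2}{2\bar g\,(k-\gamma)}, \tag{16}$$

which equals $\varepsilon_a$ by (15). ∎

### Worst-case error and the accuracy budget

The Zolotarev number is

$$Z_n=\inf_r\frac{\sup_I|r|}{\inf_{-I}|r|},$$

where $r$ ranges over rational functions whose numerator and denominator have degree at most $n$. We use two published facts [16, Corollary 3.2 and Theorem 3.3].

First,

$$\frac{4\zeta}{(1+\zeta^2)^4}\le Z_n\le4\zeta,\qquad\zeta=e^{-\pi^2n/\mu(k_-/k_+)} .$$

Here $\mu(t)=\frac\pi2\mathbf K(\sqrt{1-t^2})/\mathbf K(t)\le\ln(4/t)$, and $\mathbf K$ is the complete elliptic integral of the first kind. The table uses the exact product formula in [16, Theorem 3.1].

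Second, there is an extremal $r$ with $r(-z)=1/r(z)$ and $|r|\le\sqrt{Z_n}$ on $I$.

*Proof of Theorem 2.* Since $r_a(-z)=1/r_a(z)$, the definition gives $\max_Ir_a^2\ge Z_n$ for every $a$. Conversely, write the extremal $r$ in lowest terms. The identity $r(z)r(-z)=1$ forces $r=\pm Q(-z)/Q(z)$ with $\deg Q\le n$. Lemma 2 then supplies $a$ with $|r_a|\le|r|$ on $I$. Thus

$$\min_a\max_Ir_a^2=Z_n. \tag{17}$$

The expression for $\varepsilon_a$ in (4) increases with both $r_a^2$ and $\eta$. For $\gamma=0$ we have $\eta=1$, so Theorem 1 and (17) give (5). For $\gamma>0$, use $\eta(k_-)\le\eta<1$ and $\varepsilon_a\ge\eta r_a^2$.

For $\gamma=0$ we also have $1+2/\varepsilon_a=r_a^{-2}$ and $d\rho/\rho=2\,dk/k$. Each of the $n$ factors therefore contributes

$$4\int_0^\infty\ln\left|\frac{k+a_j}{k-a_j}\right|\frac{dk}k=8\int_0^1\ln\frac{1+t}{1-t}\,\frac{dt}t=2\pi^2$$

to the integral. Theorem 1 gives (6) and the case of equality. ∎

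Condition (7) follows from (5) and $Z_{2D}\le4\exp(-4\pi^2D/\ln(16R))$. The comparison between $\bar g$ and the posterior precision follows from (15) and (17).

# Supplements

## A. Passive neurons with arbitrarily many compartments

We prove Theorem 3. Here $\gamma=0$ and $\rho=k^2$, and we may assume $\varepsilon_{\max}<\infty$. We fix a real $s>0$ and study $F(s)$ as a function of reliability.

**Consequences of passivity.** The matrix $S(s)=sC+L$ is positive definite with nonpositive off-diagonal entries. Hence $(S+\rho W)^{-1}$ has nonnegative entries for $\rho\ge0$. Since

$$F=c^\top(S+\rho W)^{-1}\rho W\mathbf 1,\qquad1-F=c^\top(S+\rho W)^{-1}S\mathbf 1,$$

we have $0\le F\le1$.

Let $1/\theta_1(s),\dots,1/\theta_D(s)$ be the ordered positive eigenvalues of $S^{-1/2}WS^{-1/2}$. For $s<s'$ we have $S(s)\preceq S(s')\preceq(s'/s)S(s)$. The min–max principle gives

$$\theta_j(s)\le\theta_j(s')\le(s'/s)\,\theta_j(s). \tag{18}$$

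By Cramer's rule, $F=p(\rho)/\Delta(\rho)$, where $\Delta=\prod_j(\rho+\theta_j)$ and $p$ is a polynomial with $p(0)=0$. Since $F$ is bounded, $\deg p\le D$. Define

$$U(z)=(s+z)\,p(z^2)-z\,\Delta(z^2).$$

This polynomial has degree at most $2D+1$ and vanishes at zero. Write $\psi_k$ for the value of (12) at $s$ and reliability $k^2$. For all $k>0$,

$$\frac{U(k)}{\Delta(k^2)}=s\psi_k=sF-k(1-F),\qquad\frac{U(-k)}{\Delta(k^2)}=sF+k(1-F). \tag{19}$$

From (11), (13) and $0\le F\le1$,

$$\psi_k^2\le\frac{\varepsilon_{\max}\,k}{2s}\quad(k\in I),\qquad|\psi_k|\le\max(1,k/s)\quad(k>0). \tag{20}$$

**Proof of (8).** Apply Lemma 2 to $U(-z)$, which has at most $2D$ nonzero roots. By (17), some $k\in I$ satisfies $|U(k)|\ge\sqrt{Z_{2D}}\,|U(-k)|$. By (19), this implies $s|\psi_k|\ge\sqrt{Z_{2D}}\min(s,k)$. Then (20) gives

$$\varepsilon_{\max}\ge2Z_{2D}\min(s/k,\,k/s).$$

For $s=\sqrt{k_-k_+}$, the minimum is at least $R^{-1/4}$. ∎

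**Proof of (9).** The idea is that high accuracy near $k=s$ needs many of the $\theta_j(s)$ to lie near $s^2$. By (18), each of them can stay there only over a bounded range of $\ln s$.

Let $X$ be a standard Cauchy variable and $T=2\ln|X|$. Then $\mathbb ET=0$ and $\mathbb ET^2=\pi^2$, so $\mathbb E|T|\le\pi$. For complex $z$, the Poisson formula gives $\mathbb E\ln|X-z|=\ln\max(|i-z|,|i+z|)$. Applying this to the linear factors of $z\mapsto U(sz^2)$ gives

$$\ln|U(-s)|\le\mathbb E\ln|U(se^T)| .$$

By (19), $U(-s)=s\Delta(s^2)$. Substituting (19) on the right as well, we obtain

$$-\mathbb E\ln|\psi_{se^T}|\le\sum_{j=1}^DH(\nu_j(s)), \tag{21}$$

where

$$\nu_j(s)=\ln\frac{s^2}{\theta_j(s)},\qquad H(\nu)=\mathbb Ef(\nu+2T)-f(\nu),\qquad f(\nu)=\ln(1+e^\nu).$$

We have $f''\ge0$ and $\int f''=1$. By Taylor's formula, $f(\nu+t)-f(\nu)-tf'(\nu)$ is nonnegative and has integral $t^2/2$ over $\nu$. Hence $H\ge0$ and $\int H=2\pi^2$. By (18), $\nu_j$ is a Lipschitz function of $\ln s$ with slope between 1 and 2. The right side of (21) therefore has integral at most $2\pi^2D$ against $ds/s$.

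By (20), $\ln|\psi_{se^T}|$ is at most $T/2-\frac12\ln(2/\varepsilon_{\max})$ when $se^T\in I$, and at most $T/2+|T|/2$ otherwise. So the left side of (21) is at least

$$\tfrac12\ln(2/\varepsilon_{\max})\Pr(se^T\in I)-\tfrac12\,\mathbb E\big[|T|\,\mathbb 1_{se^T\notin I}\big].$$

Integrate over $s\in I$ against $ds/s$. The interval has measure $\frac12\ln R$. For fixed $T$, the part on which $se^T\notin I$ has measure at most $|T|$. Since $\varepsilon_{\max}<2$,

$$\tfrac12\ln(2/\varepsilon_{\max})\big(\tfrac12\ln R-\pi\big)-\tfrac12\pi^2\le2\pi^2D,$$

which is (9). ∎

## B. Segregated modalities

We prove Theorem 4. Put $q_m=g_m(\rho_m)/\sqrt{\rho_m}$. Under (10), the error $x-u$ relaxes at rate $\sum_mg_m$ and is driven by white noise of intensity $1+|q|^2$. Since $P=\rho^{-1/2}$,

$$\frac JP=\frac{1+|q|^2}{2\sum_mq_m\sqrt{\rho_m/\rho}}. \tag{22}$$

For $q_m=M^{-1/2}$ this is at most $\sqrt M$, because $\sum_m\sqrt{\rho_m/\rho}\ge1$.

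Conversely, suppose $J/P\le K<\infty$ everywhere. Cauchy–Schwarz in (22) gives $|q|\le2K$. Hence there is a sequence $t_j\to\infty$ along which every $g_m(t_j)/\sqrt{t_j}$ converges, say to $q_m^*$. Give modality $m$ the reliability $t_i$ and all others the reliability $t_j$. Letting first $i\to\infty$ and then $j\to\infty$ gives

$$1+|q^*|^2\le2Kq_m^*\qquad\text{for every }m.$$

In particular, every $q_m^*$ is positive. For the smallest of them, the left side is at least $1+M(q_m^*)^2\ge2\sqrt M\,q_m^*$. Thus $K\ge\sqrt M$. ∎

## C. A step in reliability

We prove Theorem 5. Rescale time and stimulus so that $\rho_-=1$ and $\rho_+=k^2=R$. The posterior variance obeys $\dot P=1-k^2P^2$ with $P(0)=1$ [3]. Therefore

$$P(t)\le\frac{\coth kt}k\le\frac1k+\frac1{k^2t},\qquad\frac1{P(t)}\le\min(k,\,1+k^2t). \tag{23}$$

**Lower bound.** We may assume that both ratios are finite. Let $h$ be the impulse response at $\rho_+$, and let $\phi(t)=1-\int_0^th$. For $t>0$,

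$$u(t)=\int_0^th(\tau)\,y(t-\tau)\,d\tau+u_0(t),$$

where $u_0(t)$ depends only on cues received before time $0$. Thus $x(t)-u(t)$ is the sum of $\phi(t)x(0)-u_0(t)$ and a centered term independent of it. Given the earlier cues, $x(0)$ has variance 1. Hence

$$\phi(t)^2\le J(t)\le K_{\rm peak}P(t).$$

In steady state, $\|h\|^2/k^2\le J=K_\infty/k$. Cauchy–Schwarz gives $|1-\phi(t)|\le\sqrt{tkK_\infty}$. With (23), for every $t>0$,

$$1\le\sqrt{tkK_\infty}+\sqrt{K_{\rm peak}\Big(\frac1k+\frac1{k^2t}\Big)} .$$

Put $z=(K_\infty K_{\rm peak}/k)^{1/4}$ and choose $t=z^2/(kK_\infty)$. Since $K_\infty\ge1$, we obtain $1\le z+\sqrt{z^2+z^4}$. For $z^4\le1/20$ the right side is below $0.997$. Hence $K_\infty K_{\rm peak}\ge k/20$.

**Upper bound.** With one dendrite, the ratio $\bar g(R)/\bar g(1)$ can take any value in $(1,R)$. We can therefore arrange $\bar g(1)=1$ and $\bar g(R)=\lambda k$. By (16), $J(0)=1$ and $K_\infty=(\lambda+1/\lambda)/2\le\lambda$. After the step, $J$ relaxes to its new steady state at rate $2\lambda k$, so $J(t)\le e^{-2\lambda kt}+\lambda/k$. By (23),

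$$K_{\rm peak}\le1+\frac k{2e\lambda}+\lambda .$$

Since $\lambda\le\lambda^2\le k$, it follows that $K_\infty K_{\rm peak}\le3k$. ∎
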